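# A locality threshold in the central limit theorem for 4-tuplewise independent arrays with a common margin of finite variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study triangular arrays of $K$-tuplewise independent random variables with a common margin $F$ of finite positive variance. Each of the $n$ variables in a row depends on its own private randomness and on at most $d$ labels, taken from a shared collection of independent uniform labels with a fixed number of values. For every $K\ge2$ and every such $F$, we identify all limit laws of the standardized sample mean. Each of them is attained with $d=O((\log n)^{t/(t+1)})$, where $t=\lfloor\log_2K\rfloor$. For $K\ge4$, we prove that the central limit theorem (CLT) holds whenever $d=o((\log n)^{2/3}(\log\log n)^{-1/3})$. For $4\le K\le7$, the critical exponent is therefore $2/3$.

## 1 Introduction

Random variables are *$K$-tuplewise independent* when any $K$ of them are mutually independent. No fixed $K$ is enough for the classical CLT. Janson [10] gave counterexamples for $K=2$. Pruss [16] and Bradley and Pruss [6] gave counterexamples for every $K$, with symmetric margins and without identifying the limit laws.

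Building on Avanzi et al. [1], Boglioni Beaulieu, Lafaye de Micheaux and Ouimet [5] obtained explicit limits for $K=3$. They put independent labels on the vertices of a triangle-free graph and attach one variable to each edge. Their main theorem says that if the standardized number of edges with equal labels converges to $Y$, then the standardized sample mean converges to $\sqrt{1-r^2}\,Z+rY$. Here $Z$ is an independent standard Gaussian and $r$ depends on the margin. Raič [17] removed their condition on the margin, and Panda and Barman [15] studied rates of convergence.

For $K\ge4$, it is conjectured in [5] that the graph construction has only Gaussian limits. For that particular construction, this follows from results on monochromatic edges by Bhattacharya, Diaconis and Mukherjee [3] and Fang [8]. Two broader questions remain. Which limits are possible for a given $K$ and a given margin? How many labels must each variable use before a non-Gaussian limit can appear?

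In Section 2, we replace graphs by hypergraphs, allow arbitrary functions of the labels, and give a construction for every $K$. In Section 3, we prove that it yields every possible limit law, for every margin of finite positive variance. We also prove that, for $K\ge4$, *no* construction of this kind escapes the CLT unless its hyperedges are large. For $4\le K\le7$, the two bounds match up to a factor $(\log\log n)^{1/3}$. Section 4 contains examples, and Section 5 states what remains open. Like the main theorem of [5], our results concern triangular arrays.

The link between limited independence and the moment problem is developed by Benjamini, Gurel-Gurevich and Peled [2]. Sums of local functions of independent bits are also studied in complexity theory; see Kane, Ostuni and Wu [12].

## 2 Construction of $K$-tuplewise independent arrays

Throughout, the margin satisfies the following condition.

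**Condition 1.** $F$ has mean $\mu$ and variance $\sigma^2\in(0,\infty)$.

For a row $X_1,\dots,X_n$ with margin $F$, let $S_n=(\sum_kX_k-n\mu)/(\sigma\sqrt n)$. We write $Z$ for a standard Gaussian and $H_j$ for the monic Hermite polynomials. We set $t=\lfloor\log_2K\rfloor$ and $m=\lfloor K/2\rfloor$.

**Definition 2.1.** Let $d\ge1$ and $\ell\ge2$ be integers. A row is *$(d,\ell)$-local* if
$$X_k=f_k(M_{e_k},U_k),\qquad 1\le k\le n,$$
where:

1. $e_1,\dots,e_n$ are subsets of a finite set $V$, each of size at most $d$, and the $f_k$ are Borel functions;
2. the *labels* $M_i$, $i\in V$, are uniform on $\{1,\dots,\ell\}$, and $M_A=(M_i)_{i\in A}$;
3. the $U_k$ are uniform on $(0,1)$, and all the $M_i$ and $U_k$ are mutually independent.

The rows of [5, 17] are $(2,\ell)$-local.

In the rest of this section $\ell$ is prime. This loses nothing, since labels can be reduced modulo a prime factor of $\ell$. A *design variable* is a function of finitely many labels whose first $K$ moments equal those of $Z$. Such variables exist by Lemma A.1. Given a design variable $Y$, we build in three steps a row for which $S_n$ is close to $Y$.

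### 2.1 Variables on a tree

The first step uses random polynomials, as in Joffe [11], and the peeling argument from hashing, as in Siegel [19].

**Lemma 2.2.** *Consider a rooted binary tree with at most $h$ generations. There are $K$-tuplewise independent variables $\xi_v$, indexed by its nodes and uniform on $\mathbb F_\ell$, such that those on any path from the root depend on at most $(t+1)2^tK\,h^{t/(t+1)}$ labels in total.*

*Proof.* Let $g=\lceil h^{1/(t+1)}\rceil$. For $0\le i\le t+1$, an *$i$-cell* consists of a node whose depth is a multiple of $g^i$, together with its descendants at distance less than $g^i$. The $i$-cells partition the tree and refine the $(i+1)$-cells. The $0$-cells are single nodes, and the whole tree is one $(t+1)$-cell.

Let $a_i(v)$ be the left/right word leading to $v$ from the top of its $i$-cell. There are fewer than $2^{g^i}$ such words, and we regard them as distinct elements of the field of order $\ell^{g^i}$. Let $\pi_i$ be a nonzero linear map from this field to $\mathbb F_\ell$.

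For $0\le i\le t$ and each $(i+1)$-cell $Q$, take an independent uniform polynomial $P_{i,Q}$ of degree less than $K$ over this field. It uses $Kg^i$ labels. With $Q_{i+1}(v)$ the $(i+1)$-cell of $v$, put
$$\xi_v=\sum_{i=0}^t\pi_i\big(P_{i,Q_{i+1}(v)}(a_i(v))\big).$$
A path meets at most $g^{t-i}$ of the $(i+1)$-cells, so it uses at most $(t+1)Kg^t$ labels.

Say that $v$ *uses* the triples $(i,Q_{i+1}(v),a_i(v))$. Let $E$ be a nonempty set of nodes in which every triple that is used is used at least twice. We claim that each $i$-cell meeting $E$ contains at least $2^i$ nodes of $E$. This is clear for $i=0$. Two nodes that use the same triple $(i,Q,a)$ lie in different $i$-cells of $Q$, which gives the induction step. Hence $|E|\ge2^{t+1}>K$.

So in any nonempty set of at most $K$ nodes, some node $v$ uses a triple that the others do not use. Within such a set, the terms belonging to distinct triples are independent and uniform, because each polynomial is evaluated at no more than $K$ points. Thus $\xi_v$ is uniform and independent of the other variables of the set. Remove $v$ and repeat. ∎

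### 2.2 Prescribing the sum

Fix a design variable $\psi$ that depends only on $K$ and $\ell$. Take as many independent copies of the family $(\xi_v)$ as $\psi$ has labels. This gives $K$-tuplewise independent copies $\psi_v$ of $\psi$. Let $Y$ be a design variable built on further labels.

Split $\{1,\dots,N\}$ recursively into two parts whose sizes differ by at most one. The parts $v$ with $|v|\ge2$ form a binary tree with at most $\lceil\log_2N\rceil$ generations. Let $\chi_v\in\mathbb R^N$ be a Haar vector of $v$: a unit vector with sum zero, supported on $v$ and constant on its two parts. Define
$$Y_j=\frac Y{\sqrt N}+\sum_v\chi_v(j)\,\psi_v,\qquad1\le j\le N.$$
These variables have four properties.

1. $\sum_jY_j=\sqrt N\,Y$.
2. Their mixed moments of total degree at most $K$ are those of a standard Gaussian vector. This is true of $(Y,(\psi_v))$, and the transformation is orthogonal.
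3. $|Y_j|\le y_*:=\|Y\|_\infty+6\|\psi\|_\infty$. Indeed, $|\chi_v(j)|\le\sqrt{2/|v|}$, and each part of $v$ has size at most $2|v|/3$.
4. Apart from the labels of $Y$, each $Y_j$ depends on $O_{K,\ell}((\log N)^{t/(t+1)})$ labels.

### 2.3 Obtaining the margin $F$

Let $D$ be uniform on $\{1,\dots,a\}$, and let $U$ be an independent uniform on $(0,1)$. Then $X=F^{-1}((D-1+U)/a)$ has law $F$. Write
$$\mathbb E[(X-\mu)/\sigma\mid D]=r\,\varphi_1(D),\qquad \mathbb E[\varphi_1(D)^2]=1,\quad r\ge0.$$
As $a\to\infty$ we have $r\to1$. Take $a$ with $r>0$, and complete $1,\varphi_1$ to an orthonormal basis $1,\varphi_1,\dots,\varphi_{a-1}$ of the functions of $D$.

The next lemma corrects a Gaussian kernel so that its low-order moments become exact. For related corrections of approximate independence, see O'Donnell and Zhao [14].

**Lemma 2.3.** *Let $0<\theta<1$. For some $B\ge K$, there are laws $P_y$, $|y|\le y_*$, for a word $(D_1,\dots,D_B)\in\{1,\dots,a\}^B$, whose point masses are bounded below uniformly in $y$, such that*
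$$\mathbb E_{P_y}\prod_{s=1}^j\varphi_{i_s}(D_{k_s})=\mathbf 1\{i_1=\dots=i_j=1\}\,\theta^jB^{-j/2}H_j(y)\tag{2.1}$$
*for all $j\le K$, all distinct $k_1,\dots,k_j$ and all $i_1,\dots,i_j\ge1$.*

*Proof.* Expectations below refer to the uniform law on words. Let $G_i=B^{-1/2}\sum_k\varphi_i(D_k)$. As $B\to\infty$, the vector $G$ converges in law to a standard Gaussian vector, and all its moments stay bounded.

For a multi-index $\beta$ with $|\beta|=j\le K$, let $i_1,\dots,i_j$ list each $i$ exactly $\beta_i$ times, and put
$$Q_\beta=B^{-j/2}\sum_{k_1,\dots,k_j\text{ distinct}}\ \prod_s\varphi_{i_s}(D_{k_s}).$$
Let $\delta_i$ be the $i$th unit vector. Expanding $\varphi_i\varphi_{i_s}$ in the basis gives
$$G_iQ_\beta=Q_{\beta+\delta_i}+\beta_i\frac{B-j+1}B\,Q_{\beta-\delta_i}+B^{-1/2}\sum_{|\beta'|=j}c_{i,\beta,\beta'}Q_{\beta'},$$
with constants $c_{i,\beta,\beta'}$ that do not depend on $B$. By induction, $Q_\beta$ is a polynomial in $G$ whose coefficients converge to those of $\prod_iH_{\beta_i}(G_i)$.

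Let $\lambda_y$ be the density of $N(\theta y,1-\theta^2)$ with respect to $N(0,1)$. For $|y|\le y_*$, the function $\lambda_y(z)$ is positive, bounded and Lipschitz in $(y,z)$. Also, $\mathbb E[\lambda_y(Z)H_j(Z)]=\theta^jH_j(y)$. We look for a density of the form
$$p_y=\lambda_y(G_1)+\mathbf 1\{|G|\le1\}\sum_{|\beta|\le K}c_\beta(y)Q_\beta .$$
By symmetry in the positions, (2.1) and $\mathbb Ep_y=1$ together amount to
$$\mathbb E[p_yQ_\beta]=\mathbf 1\{\beta=j\delta_1\}\,\frac{B!}{(B-j)!\,B^j}\,\theta^jH_j(y),\qquad j=|\beta|\le K .$$
This is a linear system for the $c_\beta(y)$. Its matrix converges to the Gaussian Gram matrix of the Hermite polynomials on the unit ball, which is invertible. Its right-hand side, after subtracting $\mathbb E[\lambda_y(G_1)Q_\beta]$, tends to zero uniformly in $y$. Hence $c_\beta(y)\to0$ uniformly in $y$, and $p_y\ge\lambda_y(G_1)/2$ for large $B$. ∎

The law $P_y$ can be sampled locally. List the words so that consecutive words differ in one position, and assign them consecutive subintervals of $[0,1]$ with lengths given by $P_y$. Choose $s$ so that $\ell^{-s}$ is smaller than all these lengths, for all $y$. Use $s$ labels to select one of $\ell^s$ equal subintervals of $[0,1]$. It overlaps the intervals of at most two words, and these words are consecutive. So at most one letter $D_k$ is undetermined, and we draw it from its conditional law using $U_k$.

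Now let $N=\lfloor n/B\rfloor$. For each $j\le N$, sample a block of $B$ letters from $P_{Y_j}$, using $s$ new labels. Split each $U_k$ into two independent uniforms. The first is used for the letter, and the second, $U_k'$, is used to set
$$X_k=F^{-1}\big((D_k-1+U_k')/a\big).$$
For the remaining $n-NB$ indices, put $X_k=F^{-1}(U_k)$.

To check independence, take a nonempty product of at most $K$ factors $\varphi_{i_s}(D_{k_s})$ at distinct positions, with $q_j$ of them in block $j$. By (2.1), its mean is a multiple of $\mathbb E\prod_jH_{q_j}(Y_j)$, which is zero by property 2. Hence the letters are uniform and $K$-tuplewise independent, and the $X_k$ are $K$-tuplewise independent with margin $F$.

By (2.1) and property 1, $\mathbb E[S_nY]=r\theta\sqrt{NB/n}$. Therefore
$$\mathbb E(S_n-Y)^2\longrightarrow2-2r\theta.\tag{2.2}$$
The row is $(d,\ell)$-local with
$$d\le C_0(\log n)^{t/(t+1)}+C_1,\tag{2.3}$$
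where $C_0$ depends only on $K$ and $\ell$, and $C_1$ does not depend on $n$.

## 3 Main result

Let $\mathcal L_K$ be the set of laws $\nu$ on $\mathbb R$ such that
$$\int x^{2m}\,d\nu\le\mathbb EZ^{2m}\qquad\text{and}\qquad\int x^j\,d\nu=\mathbb EZ^j\quad(1\le j<2m).$$

**Theorem 3.1.** *Let $K\ge2$, let $F$ satisfy Condition 1, and consider $K$-tuplewise independent rows with margin $F$ and lengths $n\to\infty$.*

*(a) Every limit law of $S_n$ belongs to $\mathcal L_K$, whether or not the rows are local.*

*(b) For every $\ell\ge2$ and every $\nu\in\mathcal L_K$, there are such rows, one for each large $n$, for which $S_n$ converges in law to $\nu$ and which are $(d_n,\ell)$-local with*
$$d_n\le C(\log n)^{t/(t+1)}.$$
*The constant $C$ depends only on $K$ and $\ell$.*

*(c) If $K\ge4$ and the rows are $(d_n,\ell_n)$-local with*
$$d_n^3\,(\log\ell_n)\log(d_n\ell_n)=o\big((\log n)^2\big),\tag{3.1}$$
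*then $S_n$ converges in law to $N(0,1)$.*

**Remark 3.1.** For fixed $\ell$, condition (3.1) holds when $d_n=o((\log n)^{2/3}(\log\log n)^{-1/3})$. If $4\le K\le7$, then $t/(t+1)=2/3$. For these $K$, the set of limit laws attainable with $d_n\le(\log n)^\alpha$ is thus $\{N(0,1)\}$ when $0\le\alpha<2/3$, and all of $\mathcal L_K$ when $\alpha>2/3$.

**Remark 3.2.** Part (c) is related to the fourth moment theorems of de Jong [7] and Nourdin, Peccati and Reinert [13], and our last step adapts the contraction estimates of that literature. Those theorems concern homogeneous sums of fixed order with small influences. Here all orders up to $d_n$ may occur, and a label may be used by every variable. Even at bounded order, convergence of the fourth moment alone does not imply normality [4].

### 3.1 Proof of parts (a) and (b)

For $X\sim F$, choose bounded Borel functions $g_j$ such that $g_j(X)$ has mean $0$ and variance $1$ and converges in $L^2$ to $(X-\mu)/\sigma$. Put $S_n^{(j)}=n^{-1/2}\sum_kg_j(X_k)$. Pairwise independence gives
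$$\sup_n\|S_n-S_n^{(j)}\|_2\longrightarrow0\qquad(j\to\infty).\tag{3.2}$$
The first $K$ moments of $S_n^{(j)}$ are the same as under mutual independence, so they converge to those of $Z$. By Lemma A.1(i), all subsequential limits of $S_n^{(j)}$ lie in $\mathcal L_K$, and $\mathcal L_K$ is weakly closed. Together with (3.2), this proves (a).

For (b), use Lemma A.1(ii) to choose design variables $Y^{(j)}$ that converge in law to $\nu$. Run the construction of Section 2 with $Y^{(j)}$ and with $2-2r\theta<1/j$. By (2.2) and (2.3), there are $n_1<n_2<\cdots$ such that, for $n\ge n_j$, the $j$th construction has $\mathbb E(S_n-Y^{(j)})^2\le1/j$ and $d\le(C_0+1)(\log n)^{t/(t+1)}$. Use it for $n_j\le n<n_{j+1}$. ∎

### 3.2 Proof of part (c): no small set of labels predicts the sum

By (3.2), we may assume that $\mathbb EX_k=0$, $\mathbb EX_k^2=1$ and $|X_k|\le b$ for a constant $b$. We drop the subscript $n$ from $d$ and $\ell$. By increasing $d$ slowly, we may also assume that $d\to\infty$. Then
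$$L:=\ell^d\to\infty,\qquad L=n^{o(1)}.$$

For $C\subseteq V$, let $I_C=\{k:C\subseteq e_k\}$. For $R\subseteq C$ and $J\subseteq I_C$, define
$$\Phi(R,C,J)=\max_\omega\ \max_{u\in[-1,1]^J}\ \mathbb E\Big[\Big(\sum_{k\in J}u_k\,\mathbb E[X_k\mid M_C]\Big)^2\ \Big|\ M_R=\omega\Big]^{1/2}.$$
This quantity is nondecreasing in $R$ and in $C$, and subadditive in $J$. The $X_k$ are orthonormal and $\mathbb P(M_R=\omega)\ge1/L$ when $J\neq\emptyset$, so
$$\Phi(R,C,J)^2\le L|J|.\tag{3.3}$$
We call $\Phi(R,C,J)^2/|J|$ the *ratio* of $(R,C,J)$.

For $|R|\le d$, put
$$\varepsilon_k(R)=\sum_{l\ne k}\max_\omega\ \mathbb E[X_kX_l\mid M_R=\omega]^2 .$$
Note that $\varepsilon_k(\emptyset)=0$. By 4-tuplewise independence, the products $X_kX_l$, $k<l$, are orthonormal. Apply Bessel's inequality to $\mathbf 1\{M_R=\omega\}/\mathbb P(M_R=\omega)$ and sum over $\omega$. This gives
$$\sum_k\varepsilon_k(R)\le2L^2.\tag{3.4}$$

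Suppose that $(R,C,J)$ has ratio $\rho>0$. To *prune* $J$ is to delete the indices with $\varepsilon_k(C)>8L^3/(\rho|J|)$. By (3.4), at most $\rho|J|/(4L)$ indices are deleted. By (3.3) and subadditivity, pruning divides $\Phi$ by at most $2$ and the ratio by at most $4$.

**Lemma 3.2.** *Let $\Phi=\Phi(R,C,J)$, let $\rho$ be the ratio, and let $\Delta=\ell^{|C\setminus R|}$. Assume that*
$$\sum_{k\in J}\varepsilon_k(R)\le\rho^2/16\qquad\text{and}\qquad\Phi\ge4b\Delta .$$
*Then there is a nonempty $A\subseteq V\setminus C$ such that $J_A=J\cap I_A$ and $\Phi'=\Phi(R,C\cup A,J_A)$ satisfy*
$$\Phi'\ge\frac{\Phi}{\Delta(8d)^{|A|}},\qquad\frac{\Phi'^2}{|J_A|}\ge\frac\rho{(8d)^{|A|}}.$$

*Proof.* Fix $\omega$ and $u$ attaining $\Phi$. Regard $x_k=\mathbb E[X_k\mid M_C]$ as a vector in the $\Delta$-dimensional $L^2$ space of the law of $M_C$ given $M_R=\omega$. Every unit vector $g$ satisfies $\sum_{k\in J}|\langle x_k,g\rangle|\le\Phi$. Summing over an orthonormal basis gives
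$$\sum_{k\in J}\|x_k\|\le\Delta\Phi.\tag{3.5}$$

For $A\subseteq V\setminus C$, let $y_A=\sum_{k\in J_A}u_kx_k$. By inclusion–exclusion,
$$\sum_A(-1)^{|A|}\|y_A\|^2=\sum_{k,l\in J:\ e_k\cap e_l=C}u_ku_l\langle x_k,x_l\rangle .$$
If $k\ne l$ and $e_k\cap e_l=C$, then $X_k$ and $X_l$ are independent given $M_C$, so $\langle x_k,x_l\rangle=\mathbb E[X_kX_l\mid M_R=\omega]$. By Cauchy–Schwarz, these terms contribute at most $|J|\rho/4=\Phi^2/4$. By (3.5), the diagonal terms contribute at most $b\Delta\Phi\le\Phi^2/4$. Since $\|y_\emptyset\|=\Phi$, we obtain
$$\sum_{A\ne\emptyset}\|y_A\|^2\ge\Phi^2/2.\tag{3.6}$$

For each $k$, we have $\sum_{\emptyset\ne A\subseteq e_k}(8d)^{-|A|}\le e^{1/8}-1<1/4$. So the sets with $\|y_A\|<\Phi/(\Delta(8d)^{|A|})$ contribute to (3.6) at most
$$\frac\Phi\Delta\sum_{A\ne\emptyset}(8d)^{-|A|}\sum_{k\in J_A}\|x_k\|<\frac{\Phi^2}4 .$$
Likewise, the sets with $\|y_A\|^2<\rho|J_A|(8d)^{-|A|}$ contribute less than $\rho|J|/4=\Phi^2/4$. Some nonempty $A$ is therefore of neither kind, and $\Phi'\ge\|y_A\|$. ∎

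We now iterate Lemma 3.2. Each step loses a factor $\Delta$. We keep $\Delta$ small by conditioning on the older labels, which (3.4) allows once $J$ has shrunk enough. This is the source of the exponent $2/3$.

**Lemma 3.3.** *For every $\gamma>0$ and all large $n$, every $C\subseteq V$ satisfies*
$$\Big\|\sum_{k\in I_C}\mathbb E[X_k\mid M_C]\Big\|_2\le\sqrt n\,L^{-\gamma}.$$

*Proof.* Suppose that the bound fails for $C_0$. Put $\Lambda=(32d\ell)^{(2\gamma+4)d}$, and take $n$ so large that $\Lambda\ge4bL$.

We construct triples $(R_i,C_i,J_i)$, with values $\Phi_i$, ratios $\rho_i$ and dimensions $\Delta_i=\ell^{|C_i\setminus R_i|}$. Let $R_0=\emptyset$, and obtain $J_0$ by pruning $I_{C_0}$. As long as $|J_i|\ge\Lambda^3$, proceed as follows.

1. Apply Lemma 3.2 to get a set $A_i$, and put $C_{i+1}=C_i\cup A_i$.
2. Obtain $J_{i+1}$ by pruning in the triple $(R_i,C_{i+1},J_i\cap I_{A_i})$.
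3. Put $R_{i+1}=C_j$, where $j$ is the largest index with $|J_j|\ge\Lambda^5|J_{i+1}|$. If there is no such index, put $R_{i+1}=\emptyset$.

The sets $J_i$ are nonempty and nested, so the sets $R_i$ increase and $\sum_i|A_i|\le d$. Each step gives
$$\rho_{i+1}\ge\frac{\rho_i}{(32d)^{|A_i|}},\qquad\Phi_{i+1}\ge\frac{\Phi_i}{\Delta_i(16d)^{|A_i|}}.\tag{3.7}$$

We check by induction that Lemma 3.2 applies at each step. All ratios met so far, before or after pruning, are at least $L^{-2\gamma}(32d)^{-d}/4\ge1/\Lambda$. Pruning therefore ensures that $\varepsilon_k(C_j)\le\Lambda^2/|J_j|$ for $k\in J_j$. By the choice of $R_i$,
$$\sum_{k\in J_i}\varepsilon_k(R_i)\le\Lambda^{-3}\le\rho_i^2/16 .$$
Moreover, $\Phi_i\ge(|J_i|/\Lambda)^{1/2}\ge\Lambda\ge4b\Delta_i$. Both hypotheses hold.

By (3.3), we have $|J_i|/\Lambda\le\Phi_i^2\le\Lambda|J_i|$. Since $(16d)^{2d}\le\Lambda$, it follows from (3.7) that
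$$\frac{|J_i|}{|J_j|}\le\Lambda^3\prod_{s=i}^{j-1}\Delta_s^2\qquad(i<j).\tag{3.8}$$
Let $z_i=\log_\Lambda|J_i|$. By (3.3), $|J_0|\ge nL^{-2\gamma-1}/4$, so $z_0\ge\log_\Lambda n-1$. By (3.8), $z_i$ falls by at most $4$ in one step. The procedure stops after at most $d$ steps, with $z_i<3$.

Take $x$ with $3\le x\le z_0-17$. Let $i_0,i_1,i_2$ be the first indices at which $z_i$ is at most $x+17$, $x+8$ and $x$, respectively. Then $z_{i_0}\ge x+13$ and $z_{i_1}\ge x+4$. Put $q=|C_{i_2}\setminus C_{i_0}|$.

For $i_1\le s<i_2$, we have $z_{i_0}-z_s\ge5$. Hence $R_s\supseteq C_{i_0}$ and $\Delta_s\le\ell^q$. There are at most $q$ such values of $s$, so (3.8) gives $\Lambda^4\le\Lambda^3\ell^{2q^2}$. That is,
$$q\ge q_0:=\Big(\frac{\log\Lambda}{2\log\ell}\Big)^{1/2}.$$
For $x=3,20,37,\dots$, the sets $C_{i_2}\setminus C_{i_0}$ are disjoint, and their union has at most $d$ elements. Thus $z_0\le20+17d/q_0$. Using $\log(d\ell)\le d\log\ell$, we get
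$$\log n\le(21+17d/q_0)\log\Lambda=O_\gamma\Big(\sqrt{d^3(\log\ell)\log(d\ell)}\Big).$$
For large $n$, this contradicts (3.1). ∎

### 3.3 Proof of part (c): convergence of moments

Fix an integer $p\ge3$. We write $x\lesssim y$ if $x\le L^cy$ for all large $n$, where $c$ depends only on $p$.

Add to each $e_k$ a *private vertex* carrying $U_k$, and extend the notations $M_A$ and $I_A$ to the enlarged sets. The Hoeffding components
$$X_{k,A}=\sum_{A'\subseteq A}(-1)^{|A\setminus A'|}\,\mathbb E[X_k\mid M_{A'}]$$
vanish unless $k\in I_A$. They give the orthogonal decomposition
$$S_n=\sum_AT_A,\qquad T_A=n^{-1/2}\sum_{k\in I_A}X_{k,A}.$$

Put $w(A)=\|T_A\|_\infty$ and $w_*=\max_Aw(A)$. If $A\subseteq V$, then $w(A)^2\le L\|T_A\|_2^2$. At most $n2^d$ sets with $I_A\neq\emptyset$ contain a private vertex, and each of them has $w(A)\le2^{d+1}b/\sqrt n$. With Lemma 3.3, these facts give
$$\sum_Aw(A)^2\lesssim1,\qquad w_*=O(L^{-\gamma})\ \text{ for every }\gamma>0.\tag{3.9}$$

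Let $0<\tau<1$. A set $A$ with $I_A\ne\emptyset$ is *heavy* if $|I_A|\ge\tau n$, and *light* otherwise. The empty set is heavy. The number $N_\tau$ of heavy sets is at most $2^{d+1}/\tau$.

**Lemma 3.4.** *The matrix with entries $w(A\cup A')\mathbf 1\{A\cap A'=\emptyset\}$, indexed by light sets, has operator norm $\lesssim\tau^{1/4}$.*

*Proof.* First take the entries for which $A$ contains a private vertex. Each is $\lesssim n^{-1/2}$. There are at most $2^d$ nonzero ones in a row and at most $2^d\tau n$ in a column. By Schur's test, this part has norm $\lesssim\tau^{1/2}$. The same holds for its transpose.

It remains to treat $A,A'\subseteq V$. Let
$$\kappa_{A,\omega}=\prod_{i\in A}\big(\ell\,\mathbf 1\{M_i=\omega_i\}-1\big),$$
so that $X_{k,A}(\omega)=\mathbb E[X_k\kappa_{A,\omega}]$. For each disjoint light pair $(A,A')$, choose a point $(\omega,\omega')$ at which $|T_{A\cup A'}|$ is largest. Define matrices $\Gamma_k$ as follows. For each such pair with $A\cup A'\subseteq e_k$, the entry in row $(A,\omega)$ and column $(A',\omega')$ is the sign of $T_{A\cup A'}(\omega,\omega')$. All other entries are zero. Put $\Gamma=\sum_kX_k\Gamma_k$.

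Given unit vectors $u$ and $u'$, set $\tilde u_{A,\omega}=u_A\kappa_{A,\omega}$ for all $(A,\omega)$, and define $\tilde u'$ likewise. Both random vectors have norm at most $L^{3/2}$. Summing over disjoint light pairs, we get
$$\sum u_Au'_{A'}\,w(A\cup A')=n^{-1/2}\,\mathbb E[\tilde u^\top\Gamma\tilde u']\le n^{-1/2}L^3\big(\mathbb E\operatorname{tr}(\Gamma\Gamma^\top\Gamma\Gamma^\top)\big)^{1/4}.$$
Expand the trace. By 4-tuplewise independence, only the terms whose indices are $k,k,l,l$ in some order have nonzero mean, with $k=l$ allowed. Each such term is $\lesssim1$. It vanishes unless $\Gamma_k$ and $\Gamma_l$ are both nonzero in some row or in some column, and then $e_k\cap e_l$ contains a light set. There are at most $2^d\tau n^2$ such pairs $(k,l)$. The expected trace is thus $\lesssim\tau n^2$. ∎

We now expand
$$\mathbb ES_n^p=\sum_{A_1,\dots,A_p}\mathbb E[T_{A_1}\cdots T_{A_p}].$$
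A term vanishes if some vertex lies in exactly one $A_i$, so we consider only the other tuples. Each term is bounded in absolute value by its *weight* $\prod_iw(A_i)$.

Encode a tuple by its Venn cells $x_E$, for $E\subseteq\{1,\dots,p\}$ with $|E|\ge2$, so that $A_i=\bigcup_{E\ni i}x_E$. Let $\phi_i$ be the function of $(x_E)_{E\ni i}$ that equals $w(\bigcup_{E\ni i}x_E)$ when these sets are disjoint, and zero otherwise. A set of size at most $d+1$ splits among the cells in at most $2^{p(d+1)}$ ways, so $\|\phi_i\|_2\lesssim1$ by (3.9). Norms of these functions refer to counting measure.

We use the following form of the generalized Hölder inequality (cf. Finner [9]). If every variable occurs in at least two of the nonnegative functions $g_i$, then
$$\sum\prod_ig_i\le\prod_i\|g_i\|_2.\tag{3.10}$$
It follows by applying Cauchy–Schwarz to one variable at a time. Applied with $2p-4$ in place of $p$, it shows that
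$$\|S_n^{p-2}\|_2\lesssim1.\tag{3.11}$$

Write $A\approx A'$ if both $A\setminus A'$ and $A'\setminus A$ are heavy. Call a tuple *regular* if for each $i$ there is exactly one $j\ne i$ with $A_i\approx A_j$. We claim that the irregular tuples have total weight
$$\lesssim\eta:=\tau^{1/4}+w_*\tau^{-p-4}.\tag{3.12}$$
Up to a permutation of its entries, an irregular tuple falls into one of the following three cases. The first two cover an entry with no partner, and the third covers an entry with two partners.

*Case 1: $A_1\cap A_j$ is heavy for all $j\ne1$.* Then $A_1$ is a union of $p-1$ heavy sets. The restriction of $\phi_1$ to such sets has norm $\lesssim w_*N_\tau^{(p-1)/2}$, and (3.10) gives the bound.

*Case 2: $A_1\cap A_2$ and $A_1\setminus A_2$ are both light.* Restrict $\phi_1$ accordingly, and fix the cells $x_E$ with $E\supsetneq\{1,2\}$. View $\phi_1$ as a matrix with row index $x_{\{1,2\}}$ and column index $(x_E)_{1\in E,\,2\notin E}$. It is dominated by a submatrix of the matrix in Lemma 3.4, with each column repeated at most $2^{p(d+1)}$ times. Its operator norm is therefore $\lesssim\tau^{1/4}$. Consequently,
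$$g=\sum_{x_{\{1,2\}}}\phi_1\phi_2\qquad\text{satisfies}\qquad\|g\|_2\lesssim\tau^{1/4}\|\phi_2\|_2 .$$
Every remaining variable occurs in at least two of $g,\phi_3,\dots,\phi_p$, so (3.10) applies.

*Case 3: $A_1\approx A_2$ and $A_1\approx A_3$.* Restrict $\phi_1\phi_2\phi_3$ accordingly, and sum it over the cells with $E\subseteq\{1,2,3\}$ to obtain a function $g$. Each set is related by $\approx$ to at most $N_\tau^2$ sets, so
$$\|g\|_2\le\|g\|_1\lesssim\sum_{A_2\approx A_1\approx A_3}w(A_1)w(A_2)w(A_3)\le w_*N_\tau^4\sum_Aw(A)^2 .$$
Apply (3.10) to $g,\phi_4,\dots,\phi_p$. This completes the proof of (3.12).

Now put
$$W=\sum_{A\approx A'}T_AT_{A'}.$$
Since $A\approx A$ for every $A$, orthogonality gives $\mathbb EW=1$. In a regular tuple, $A_1$ has exactly one partner. Hence (3.12) yields
$$\big|\mathbb ES_n^p-(p-1)\,\mathbb E[WS_n^{p-2}]\big|\lesssim\eta.\tag{3.13}$$
In a regular 4-tuple, exactly one of the three pairings consists of two related pairs. The bounds of Cases 1–3, applied to 4-tuples, therefore give $|\mathbb ES_n^4-3\,\mathbb EW^2|\lesssim\eta$. By 4-tuplewise independence, $\mathbb ES_n^4=3+O(1/n)$. Thus
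$$\mathbb E(W-1)^2\lesssim\eta+1/n .$$
Combining this with (3.11) and (3.13), we find
$$\big|\mathbb ES_n^p-(p-1)\,\mathbb ES_n^{p-2}\big|\lesssim\eta+(\eta+1/n)^{1/2}.$$
Take $\tau=L^{-\gamma}$, with $\gamma$ large in terms of $p$. By (3.9) and $L=n^{o(1)}$, the left-hand side tends to zero.

Since $\mathbb ES_n=0$ and $\mathbb ES_n^2=1$, all moments of $S_n$ converge to those of $Z$. This proves (c), and with it Theorem 3.1. ∎

## 4 Examples

### 4.1 First example

For $K=2$ and $K=3$, the class $\mathcal L_K$ consists of all centered laws with variance at most one. Each of them is a limit for triplewise independent rows with any margin satisfying Condition 1, and $d=O(\sqrt{\log n})$ suffices. The two non-Gaussian families found in [5] have fourth moment larger than $3$. By part (a), they cannot occur for $K\ge4$ under any construction.

### 4.2 Second example

Let $Y$ have the Gauss–Hermite law on the zeros $x_1,\dots,x_m$ of $H_m$, with weights $p_i=m!/(mH_{m-1}(x_i))^2$. Its first $2m-1$ moments are Gaussian. Since $H_m(Y)=0$, we have $\mathbb EY^{2m}=\mathbb EZ^{2m}-m!$.

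For $0<r\le1$ and $Z$ independent of $Y$, the variable $\sqrt{1-r^2}\,Z+rY$ has Gaussian moments up to order $2m-1$, and its moment of order $2m$ is $\mathbb EZ^{2m}-r^{2m}m!$. Its law,
$$\sum_{i=1}^mp_i\,N(rx_i,1-r^2),$$
is thus a non-Gaussian element of $\mathcal L_K$. Explicit limits of the form obtained in [5] therefore exist for every $K$, and $r$ is no longer tied to the margin. For instance, $S_n$ can converge to a random sign when $K=5$, and to a law on $\{-\sqrt3,0,\sqrt3\}$ when $K=7$.

### 4.3 Third example

Suppose that $d$ is bounded and $\ell_n=n^{o(1)}$. Then (3.1) holds. So a 4-tuplewise independent counterexample cannot be obtained from [5] by changing the graph, by changing the rule on each edge, or by passing to hypergraphs with edges of bounded size.

## 5 The case $K\ge8$

Fix $\ell$. For $K\ge8$, Theorem 3.1 places the critical exponent for a non-Gaussian limit between $2/3$ and $t/(t+1)$. In particular, $d=o(\log n)$ suffices for every fixed $K$. The proof of part (c) uses only 4-tuplewise independence, and we do not know whether $t/(t+1)$ is optimal when $t\ge3$. We also do not know whether the factor $(\log\log n)^{1/3}$ in Remark 3.1 can be removed.

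Finally, the rows in part (b) are built separately for each $n$. We do not claim that every law in $\mathcal L_K$ is the limit along a single infinite sequence.

## Appendix A. The class $\mathcal L_K$

We use the following case of a theorem of Seymour and Zaslavsky [18]. Take a law on $\mathbb R$ with full support and finitely many continuous integrable functions. Then, for every sufficiently large $N$, there is an $N$-point set over which the average of each function equals its integral.

**Lemma A.1.** *(i) Suppose that $\nu_j\to\nu$ weakly, that the moments of $\nu_j$ of order less than $2m$ converge to those of $Z$, and that $\limsup_j\int x^{2m}d\nu_j\le\mathbb EZ^{2m}$. Then $\nu\in\mathcal L_K$.*

*(ii) Every $\nu\in\mathcal L_K$ is a weak limit of laws of design variables.*

*Proof.* Part (i) follows from uniform integrability and Fatou's lemma.

For (ii), condition $\nu$ on $[-j,j]$, and let $c_j$ be the moment of order $2m+1$ of the result. Put $\delta_j=\mathbb EZ^{2m}-\int x^{2m}d\nu+1/j$, and take $R\ge\max(j,|c_j|/\delta_j)$. Add masses $p_\pm\ge0$ at $\pm R$, where
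$$(p_++p_-)R^{2m}=\delta_j,\qquad(p_+-p_-)R^{2m+1}=-c_j,$$
and normalize. The resulting laws converge weakly to $\nu$, and their first $K$ moments converge to those of $Z$.

The vector of the first $K$ Gaussian moments is interior to the convex set of all moment vectors. Otherwise, a supporting hyperplane would give a nonzero nonnegative polynomial with Gaussian mean zero. We can therefore make the first $K$ moments exactly Gaussian by mixing in a suitable law with weight tending to zero. Mixing in $N(0,1)$ with weight $1/j$ then gives full support.

Now apply the theorem of [18], with $N$ a power of $\ell$, to $x,\dots,x^K$ and any finite list of bounded continuous functions. This produces the law of a design variable in any given weak neighborhood of $\nu$. ∎
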